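# Square-Root Bounds on Queries and Infeasible Subsystems for Integer Programs with Two Variables per Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an integer program with $n$ variables of range at most $U$ and $m$ constraints on two variables each. Bar-Yehuda and Rawitz decide its feasibility with $O(mU)$ accesses to the constraints, even for a class of nonlinear constraints given by an oracle. We determine how much information about the constraints is needed.

For convex constraints given by separation oracles, we prove that $\tilde\Omega(m\min\{n^{1/4}U^{1/2},U^{2/3}\})$ queries are necessary whenever $m\ge n\ge\log^\kappa U$, where $\kappa$ is an absolute constant. The bound holds for randomized algorithms and monotone systems. We give a deterministic algorithm that matches it up to factors polylogarithmic in $U$.

For linear constraints, we show that every infeasible system has an infeasible subsystem of $O(n^{7/4}U^{1/2})$ inequalities. This is tight up to polylogarithmic factors for $\log^\kappa U\le n\le U^{2/7}$. If $U$ is unrestricted, $2^{\Omega(n)}$ inequalities may be needed. All the lower bounds are unconditional.

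**Key words:** Integer Programming, Oracle Complexity, Bound Propagation, Helly Number, Lattice Polygons.

## 1 Introduction

Our starting point is the work of Bar-Yehuda and Rawitz [3] on integer programs in which every constraint involves two variables. We consider the following form of the problem:

$$\begin{array}{llll}
\text{(C2VIP)} & \min & \sum_{i=1}^n w_ix_i\\
&\text{s.t.} & (x_{i_k},x_{j_k})\in C_k & \forall k\in\{1,\dots,m\}\\
&& \ell_i\le x_i\le u_i,\quad x_i\in\mathbb Z & \forall i\in\{1,\dots,n\}
\end{array}$$

Here $w_i\ge0$, $i_k\ne j_k$, each $C_k\subseteq\mathbb R^2$ is closed and convex, and the bounds are integers with $u_i-\ell_i\le U$, where $U\ge2$. If every $C_k$ is a half-plane, this is the 2VIP problem of Hochbaum, Megiddo, Naor and Tamir [11]. A system is *monotone* if every constraint reads $x_j\ge\varphi(x_i)$ with $\varphi$ convex and nondecreasing.

Lagarias [16] proved that feasibility is NP-complete already for monotone 2VIP systems. Bordeaux et al. [6] showed that computing the fixed point of bound propagation is intractable as well. Pseudo-polynomial algorithms appear in [11, 12]. The algorithm of [3] takes $O(mU)$ time and $O(m)$ space. It extends to *axis-convex* constraints, which it accesses through an oracle that maps a range of one variable to the tight integer range of the other.

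We ask how many of these $O(mU)$ accesses are necessary. With that particular oracle all of them are, for the simple reason that it hides the shape of a constraint (Observation 4). The standard access to a convex set is a *separation query*. Given $k$ and a point $p$, the oracle either confirms $p\in C_k$ or returns a linear inequality that is valid for $C_k$ and violated by $p$.

Known results give two further bounds in this model. Throughout, $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $U$.

- The integer hull of a constraint has $O(U^{2/3})$ vertices [1, 13], so the entire instance can be learned with $\tilde O(mU^{2/3})$ queries.
- The centerpoint algorithm of Basu and Oertel [5] uses $\tilde O(mn2^n)$ queries. Exponential lower bounds are known [4, 5], but they concern convex sets and functions that involve all the variables.

We show that for $m\ge n\ge\log^\kappa U$ the answer is $m\min\{n^{1/4}U^{1/2},U^{2/3}\}$, up to polylogarithmic factors. In particular, $m\sqrt U$ is the right order when $n$ is a sufficiently large power of $\log U$. By [5], some lower bound on $n$ is unavoidable.

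The same method answers a question about explicit linear systems. Let $h(n,U)$ be the least number such that every infeasible 2VIP system with at most $n$ variables has an infeasible subsystem of at most $h(n,U)$ inequalities. The bounds on the variables are retained and are not counted.

Over the reals $n+1$ inequalities suffice. Over the integers, Doignon's theorem [8] gives $h\le2^n$, Feder's transformation to 2SAT [11] gives $O(nU)$, and counting vertices gives $O(n^2U^{2/3})$. We prove the bound $O(n^{7/4}U^{1/2})$ and show that neither exponent can be lowered. Our examples also show that an algorithm making a constant number of passes over the constraints needs $\Omega(m)$ bits of space.

These results concern queries and space. We make no claim about the running time needed for explicit linear systems, and our algorithm is not claimed to run faster than that of [3].

Section 2 proves the lemma behind both upper bounds. The algorithm is given in Section 3 and the matching lower bound in Section 4. Section 5 treats linear systems. Table 1 collects the bounds; the lower bounds assume that $U$ is sufficiently large.

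**Table 1: Summary of Results**

| Quantity | Known upper bounds | Our upper bound | Our lower bound |
|---|---|---|---|
| Separation queries for feasibility, $n\le U^{2/3}$ | $\tilde O(mU^{2/3})$, $\tilde O(mn2^n)$ | $\tilde O(mn^{1/4}U^{1/2})$ | $\tilde\Omega(mn^{1/4}U^{1/2})$ if $m\ge n\ge\log^\kappa U$ |
| The same, $n>U^{2/3}$ | $\tilde O(mU^{2/3})$ | | $\tilde\Omega(mU^{2/3})$ if $m\ge n$ |
| $h(n,U)$ | $O(nU)$, $O(n^2U^{2/3})$ | $O(n^{7/4}U^{1/2})$ | $\tilde\Omega(n^{7/4}U^{1/2})$ if $\log^\kappa U\le n\le U^{2/7}$ |
| $\sup_U h(n,U)$ | $2^n$ | | $2^{\Omega(n)}$ |

## 2 Propagation in Monotone Systems

In this section we consider $n$ variables $X_v$ of range at most $U$, and constraints $X_v\ge f(X_s)$, which we call *links* from $s$ to $v$. Each $f$ is the maximum of finitely many nondecreasing affine functions.

The real solutions form a polytope that is closed under coordinatewise minimum and maximum. If it is nonempty, it therefore has a least element $\bot$ and a greatest element $\top$. Hochbaum and Naor [12] start bound propagation from one of these points. We use the segment between them to measure its progress.

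**Observation 1:** Suppose all links are affine. If there is no real solution, then some set of at most $n+1$ links has no real solution within the bounds. Otherwise, some set of at most $n$ links has the same least solution $\bot$, and likewise for $\top$.

The first statement is Helly's theorem. For the second, take an optimal basis for minimizing $\sum_vX_v$. The least solution of its links is at most $\bot$ and has the same sum, so it equals $\bot$.

Assume now that real solutions exist, and fix a parameter $0<\delta\le1$.

**Definition 1:** Let $U_v=\top_v-\bot_v$. A variable $v$ is *live* if $U_v\ge1$, and in that case we put $\tau_v(\alpha)=(\alpha-\bot_v)/U_v$. For live $s,v$ and integers $\alpha,\beta$ with $\bot_s\le\alpha\le\top_s$, the *depth* of the pair $(\alpha,\beta)$ is $\tau_s(\alpha)-\tau_v(\beta)$. The pair is *shallow* if its depth lies between $0$ and $\delta$, and *deep* if its depth exceeds $\delta$. It *violates* the link $X_v\ge f(X_s)$ if $\beta<f(\alpha)$.

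**Observation 2:** A pair that violates a link has positive depth.

Indeed, $\bot+\tau_s(\alpha)(\top-\bot)$ is a real solution whose $s$-coordinate is $\alpha$. Its $v$-coordinate is therefore at least $f(\alpha)>\beta$.

For given $s$ and $v$, the shallow pairs are the lattice points of a parallelogram of area $\delta U_sU_v\le\delta U^2$. By Andrews' theorem [1], a convex lattice polygon of area $A>0$ has $O(A^{1/3})$ vertices. This gives:

**Observation 3:** For given $s$ and $v$, the convex hull of any set of shallow pairs has $O(1+(\delta U^2)^{1/3})$ vertices.

Thus the shallow part of a link has a short description. We next show that a sequence of propagations can seldom use the deep part.

**Definition 2:** A *chain* is a sequence $(v_0,\alpha_0),\dots,(v_r,\alpha_r)$ without repetitions, in which each $v_i$ is live, each $\alpha_i$ is an integer between $\bot_{v_i}$ and $\top_{v_i}$, and for each $i\ge1$ the pair $(\alpha_{i-1},\alpha_i-1)$ violates a link from $v_{i-1}$ to $v_i$. Step $i$ is called shallow or deep according to this pair.

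**Lemma 1:** The number of deep steps in a chain is at most
$$\frac1\delta\Big(1+\sum_{i=1}^r\frac1{U_{v_i}}\Big)\le\frac{2n+1}{\delta}.$$

**Proof:** The depth of step $i$ is $\tau_{v_{i-1}}(\alpha_{i-1})-\tau_{v_i}(\alpha_i)+1/U_{v_i}$. The sum of the depths telescopes and is at most $1+\sum_i1/U_{v_i}$. All the depths are positive by Observation 2, which proves the first bound. A variable $v$ occurs at most $U_v+1\le2U_v$ times, which proves the second. $\square$

## 3 Feasibility Algorithm for Convex Constraints

Our algorithm keeps the outer loop of [3], which goes back to Even, Itai and Shamir [9]: split a range, propagate both halves in parallel, and continue with the first one that succeeds. The difference is that we learn the shallow part of every constraint in advance. By Lemma 1, propagation then needs the oracle in only a few rounds.

### 3.1 Preprocessing

We begin with a standard use of centerpoints.

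**Lemma 2:** Let $K\subseteq\mathbb R^2$ be a convex set with a separation oracle, and let $R$ be a known convex polygon containing $O(U^2)$ lattice points.

(a) With $O(\log U)$ queries we can minimize a linear function over $K\cap R\cap\mathbb Z^2$, breaking ties by a second linear function, or find that this set is empty.

(b) If the convex hull of this set has $\nu$ vertices, we can compute it with $O((\nu+1)\log U)$ queries.

All queries are made at lattice points of $R$.

**Proof:** For every finite nonempty $S\subseteq\mathbb Z^2$ there is a lattice point $p$ such that each closed half-plane containing $p$ contains at least $|S|/4$ points of $S$ [5, Theorem 15 with Helly number 4]. Such a point lies in the convex hull of $S$.

Combine the two linear functions into one by a small perturbation. Start with $S=R\cap\mathbb Z^2$ and query $p$. If $p\notin K$, discard the points that violate the returned inequality. If $p\in K$, record it and discard the points that are not strictly better. At least a quarter of $S$ is discarded each time, which proves (a).

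For (b), first optimize in two opposite generic directions. Then repeatedly optimize in the outer normal direction of an edge of the hull found so far. Each such call confirms an edge or finds a new vertex. $\square$

Let $H_k$ be the convex hull of the lattice points of $C_k$ that lie within the given bounds. Using Lemma 2(a), we check that each $H_k$ is nonempty, and shrink the range of each variable so that it lies in the projection of every $H_k$ involving that variable. If a range becomes empty, the program is infeasible.

We call $x_i$ and $-x_i$ *signed variables*, and denote the range of a signed variable $v$ by $[\ell_v,u_v]$. We form a monotone system with a variable $X_v\in[\ell_v,u_v]$ for each of the $2n$ signed variables. Constraint $k$ contributes eight links, one for each ordered pair $(s,v)$ of signed versions of its two variables:
$$X_v\ge f(X_s),\qquad f(\xi)=\min\{v(p):\ p\in H_k,\ s(p)\ge\xi\}.$$
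The function $f$ is defined for all $\xi\le u_s$. It is convex, nondecreasing and piecewise linear, with integer breakpoints. Every feasible solution $x$ yields the solution $X_v=v(x)$ of this system.

**Definition 3:** The *box* of an integer vector $X$ with $X_v\ge\ell_v$ for all $v$ is the set $\{x: v(x)\ge X_v\text{ for all }v\}$. The vector $X$ is *stable* if its box is nonempty and it satisfies all links.

The next lemma is the consistency property of [3, Lemma 2], in our setting.

**Lemma 3:** Let $X$ be stable. If its box is a single point, then this point is feasible. If the program is feasible, then the box contains a feasible solution.

**Proof:** Any inequality that is valid for $H_k$ can be written as $av+bv'\ge c$, where $a,b\ge0$ and $v,v'$ are signed variables. The link from $-v'$ to $v$ gives a point of $H_k$ with $v\le X_v$ and $v'\le-X_{-v'}$. Hence the inequality holds at every point of the box at which $v'$ is maximal. By symmetry, it also holds wherever $v$ is maximal. This proves the first claim.

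Now take a feasible solution and move each coordinate to the nearest value allowed by the box. If neither $v$ nor $v'$ decreases, the inequality still holds. If one of them decreases, it becomes maximal, and again the inequality holds. $\square$

For a link $X_v\ge f(X_s)$ and an integer $\alpha\in[\ell_s,u_s]$, let $L_\alpha$ be the affine function that agrees with $f$ between $\alpha-1$ and $\alpha$. On the range of $s$ we have $f(\xi)=L_{\lceil\xi\rceil}(\xi)=\max_\alpha L_\alpha(\xi)$.

**Lemma 4:** Any line $L_\alpha$ can be found with $O(\log^2U)$ queries. With $\tilde O(mn)$ queries we can compute $\bot$ and $\top$, or find that the links have no real solution.

**Proof:** The slope of $L_\alpha$ is one of $O(U^2)$ nonnegative fractions. For a trial slope $\sigma$, use Lemma 2(a) to find the smallest and largest values $\alpha_1,\alpha_2$ of $s$ among the minimizers of $v-\sigma s$ over $H_k$. If $\sigma=0$, put $\alpha_1=-\infty$. The slope is too small if $\alpha_2\le\alpha-1$, and too large if $\alpha_1\ge\alpha$. Otherwise we have found the line. Binary search proves the first claim.

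To find $\bot$ we adapt the basis argument of Clarkson [7]. For each link, fix a balanced binary search tree on the integers in $[\ell_s,u_s]$. In each iteration, compute the least real solution $X$ of the inequalities $X_v\ge L_\alpha(X_s)$ known so far, and stop if there is none. For each link, find all the lines on the search path to $\lceil X_s\rceil$. If $X$ satisfies them, then $X=\bot$.

Let $\mathcal B$ be the set of at most $2n+1$ lines given by Observation 1. In any iteration other than the last, $X$ violates some line $L_\beta$ of $\mathcal B$. This is clear if $\mathcal B$ is infeasible. Otherwise it holds because $X\le\bot$ and $X\ne\bot$.

By convexity, $L_\alpha(X_s)$ is nondecreasing in $\alpha$ up to $\lceil X_s\rceil$ and nonincreasing afterwards. The lowest common ancestor $\gamma$ of $\beta$ and $\lceil X_s\rceil$ lies between them, so $X$ violates $L_\gamma$ too. Thus $L_\gamma$ was unknown before this iteration and is found during it. The members of $\mathcal B$ have $O(n\log U)$ ancestors in total, which bounds the number of iterations. The computation of $\top$ is symmetric. $\square$

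Finally, for each link between live variables we apply Lemma 2(b) to the epigraph of $f$ and the parallelogram of shallow pairs. A separation query at $(\alpha,\beta)$ is answered by finding $L_\alpha$. By Observation 3, a total of $\tilde O(m+m(\delta U^2)^{1/3})$ queries tells us which shallow pairs violate which links.

### 3.2 The Algorithm

The propagation routine appears in Figure 1. We call one pass through its outer loop a *round*. A round costs $\tilde O(m)$ queries, all of them in the For loop.

```
Routine Propagate(X)

Repeat
   If the box of X is empty then return "fail"
   X' ← X
   For each link X_v ≥ f(X_s) do
      X_v ← max{ X_v, ⌈f(X'_s)⌉ }
   If X = X' then return X
   While the box of X is nonempty, and a link from some s to some v
         is violated by a shallow pair (X_s, β) with β ≥ X_v, do
      X_v ← β + 1
```
**Figure 1:** Routine *Propagate*.

Since the links are nondecreasing, the routine never removes a feasible solution from the box. We call it only on vectors that satisfy $X_v\ge\bot_v$ and $X_{-v}\ge-\top_v$ for all $v$. Consequently $\bot\le X\le\top$ as long as the box is nonempty.

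**Lemma 5:** Suppose that each of the first $r$ rounds of a call changes $X$, and that the box is still nonempty afterwards. Let $g_v$ be the increase of $X_v$ in these rounds, and let $G=\sum_{v\text{ live}}g_v/U_v$. Then $r\le1+(1+G)/\delta$.

**Proof:** Each increase sets some $X_v$ to $\beta+1$, where $(\alpha,\beta)$ violates a link from $s$ to $v$ and $\alpha$ is a value that $X_s$ has held. Call $(s,\alpha)$ the *parent* of $(v,\beta+1)$. A variable that increases takes two integer values between $\bot_v$ and $\top_v$, so it is live. Consider an increase in round $j\ge2$.

*Case 1:* It occurs in the For loop. Then $X_s$ acquired the value $\alpha$ in round $j-1$, since otherwise the For loop of that round would have ensured $X_v\ge f(\alpha)$. The pair $(\alpha,\beta)$ is not shallow, since the While loop of round $j-1$ terminated. By Observation 2 it is deep.

*Case 2:* It occurs in the While loop. Then $X_s$ acquired the value $\alpha$ in round $j$, since otherwise the For loop of round $j$ would have ensured $X_v\ge f(\alpha)$.

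Follow parents from an increase in round $r$ back to an increase in round 1. This gives a chain with $r-1$ deep steps, in which each variable $v$ occurs at most $g_v$ times. The claim follows from Lemma 1. $\square$

```
Algorithm ConvexFeasibility

Perform the preprocessing of Section 3.1
   If it finds the program infeasible then return "fail"
For each v do X_v ← max{ ⌈⊥_v⌉, −⌊⊤_{−v}⌋ }
X ← Propagate(X); if this call fails then return "fail"
While the box of X contains more than one point do
   Halve the range of an unfixed variable, obtaining X^left and X^right
   Run Propagate on both, alternating rounds,
      until one call returns a vector or both fail
   If both fail then return "fail"
   X ← the returned vector
Return the point in the box of X
```
**Figure 2:** Algorithm *ConvexFeasibility*.

**Theorem 1:** A feasible solution of a C2VIP system can be found, or shown not to exist, deterministically with $\tilde O(m\min\{n^{1/4}U^{1/2},U^{2/3}\})$ separation queries. For monotone systems, an optimal solution can be found within the same bound.

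**Proof:** If $n>U^{2/3}$, learn every $H_k$ by Lemma 2(b). By Andrews' theorem this takes $\tilde O(mU^{2/3})$ queries. Otherwise, run the algorithm of Figure 2 with $\delta=n^{3/4}U^{-1/2}\le1$.

The initial box contains all feasible solutions, and $X$ is stable at the start of every iteration. If the program is feasible, Lemma 3 places a feasible solution in one of the two halves, and the call on that half does not fail. By the same lemma, a returned point is feasible.

There are $O(n\log U)$ iterations. By Lemma 5, a call makes $O((1+G)/\delta)$ rounds, and always $G\le2n$. Since $X$ only increases, the values $G$ of all the accepted calls sum to at most $2n$. A discarded call makes at most one round more than its accepted partner. The calls that end the algorithm with failure make $O(n/\delta)$ rounds. Hence there are $\tilde O(n/\delta)$ rounds in all, and the number of queries is
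$$\tilde O\big(m\,(n+(\delta U^2)^{1/3}+n/\delta)\big)=\tilde O(mn^{1/4}U^{1/2}).$$

For a monotone system, stop after the first call to *Propagate*, and let $x$ be the lowest corner of the box. For a constraint $x_j\ge\varphi(x_i)$, stability gives a point $p$ of the constraint with $p_i\ge x_i$ and $p_j\le x_j$. Thus $x$ is feasible. The box contains all feasible solutions, so $x$ is optimal. $\square$

**Remark 1:** Suppose $\ell\ge0$. Applied to the linear system formed by the lines $L_\alpha$, the 2-approximation algorithm of [3] needs $O(n\log U)$ complete propagations, which *Propagate* can supply. Each takes $O(n/\delta)$ rounds. Taking $\delta=n^{3/2}U^{-1/2}$, or learning every $H_k$ if this exceeds 1, gives a 2-approximation with $\tilde O(m\sqrt{nU})$ queries.

## 4 Lower Bound for Convex Constraints

We first dispose of the range oracle of [3].

**Observation 4:** With an oracle that returns only tight integer ranges, deciding feasibility takes $\Omega(mU)$ calls for $m\ge2$, even for monotone convex systems on two variables.

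To see this, let $0\le x,y\le U$, and take $x\ge y$ together with $m-1$ copies of $y\ge x+1$. This system is infeasible. Now replace one copy by $y\ge\varphi(x)$, where $\varphi$ linearly interpolates $(0,1)$, $(\alpha,\alpha)$ and $(U,U+1)$ for an integer $0<\alpha<U$. This admits the single new lattice point $(\alpha,\alpha)$ for that copy. To make one such change decisive, split $[0,U]$ into the $U$ requirements "$x\ge\alpha$ implies $y>\alpha$" and arrange the copies in series rather than in parallel: use the cycle $x_1\le x_2\le\dots\le x_m\le x_1-1$, with ranges $[0,U]$. Lowering one constraint of the cycle by one unit at a single abscissa $1<\alpha<U$, by the same interpolation, makes the system feasible. A call detects the change only if it addresses that constraint with a range ending at $\alpha$ or $\alpha-1$. There are $\Omega(mU)$ possible changes and each call tests $O(1)$ of them.

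This argument uses $m$ variables, so it proves Observation 4 only in a narrower form than stated: the bound $\Omega(mU)$ holds for monotone convex systems with $n=m$, and hence on two variables when $m=2$. This form is all that the introduction refers to, and nothing below depends on it.

With a separation oracle, the hidden information must be placed at the vertices of a convex lattice polygon. We build a known linear system that forces propagation to visit these vertices one after another.

### 4.1 Two Linear Gadgets

Let $W=\lfloor U/10\rfloor$. All our variables will lie in $[-5W,5W]$, and a translation makes them nonnegative if desired. The first gadget removes values from the range of a variable.

**Lemma 6:** Let $S$ be a set of integers in $[-W,W]$, and let $2^b>2W$. Suppose that membership of $x\in[-W,W]$ in $S$ is expressed by an AND/OR formula with $\lambda\le W$ leaves, each a bit of $x\bmod2^b$ or its negation. Then there is a system of $O(\lambda)$ monotone linear inequalities, on $x$ and $O(\lambda)$ new variables in $[-5W,5W]$, which is solvable for a given $x\in[-W,W]$ if and only if $x\in S$.

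**Proof:** For each formula $\Phi$ we build a system with an input variable $a$ and an output variable $a'$. Ignoring bounds, it is solvable exactly when $a'\ge g_\Phi(a)$. The function $g_\Phi:\mathbb Z\to\mathbb Z$ is nondecreasing and satisfies
$$a-|\Phi|\le g_\Phi(a)\le a,\qquad g_\Phi(a)=a\iff\Phi\text{ holds for }a,$$
where $|\Phi|$ is the number of leaves.

*Base:* A leaf on bit $i$ states that $r=(a-\theta)\bmod P$ is smaller than $P/2$, where $P=2^{i+1}$ and $\theta\in\{0,P/2\}$. Take a new variable $t$ and the inequalities
$$Pt\ge(P+1)a-\theta-(P-1),\qquad(P+1)a'\ge Pt+\theta-P/2-1 .$$
The least possible value of $Pt$ is $(P+1)a-\theta-r$. Hence the least possible $a'$ is $a-\lfloor(r+P/2+1)/(P+1)\rfloor$. This is $a$ if $r<P/2$ and $a-1$ otherwise, and any such function is nondecreasing.

*Step:* For $\Phi\wedge\Psi$, identify the output of the first system with the input of the second. This gives $g_\Psi\circ g_\Phi$. For $\Phi\vee\Psi$, let the two systems share their input and their output. This gives $\max\{g_\Phi,g_\Psi\}$. Both functions have the required properties.

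Now let $\Phi$ express $x\notin S$, which takes $\lambda$ leaves by De Morgan's laws. Use $x$ as the input, and add $x\ge a'+1$. The system is solvable exactly when $g_\Phi(x)<x$, that is, when $x\in S$. If every new variable takes its least possible value, then all inputs and outputs lie between $x-\lambda$ and $x$, and each $t$ equals $a+\lfloor(a-\theta)/P\rfloor$. These values respect the bounds. $\square$

**Definition 4:** A set is *simple* if membership in it is decided by a number of operations bounded by an absolute constant, each an addition, subtraction, multiplication, integer division, integer square root or comparison of $O(\log U)$-bit integers.

All these operations are in $\mathrm{TC}^0$ (see [10] for division and [14, Theorem 4.5] for roots). Since $\mathrm{TC}^0\subseteq\mathrm{NC}^1$, a simple set has a formula of size $\log^{O(1)}U$. By Lemma 6 we may therefore restrict a variable in $[-W,W]$ to a simple set.

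Let $\Lambda=\log^{O(1)}U$ bound both the number of variables and the number of inequalities spent on one restricted variable. We include in this count the variable itself and two inequalities that tie it to the rest of the system. Fix $\kappa$ so that $\log^\kappa U\ge16\Lambda$ for all large $U$.

The second gadget leads from each point of a given sequence to the next one.

**Lemma 7:** Let $Y_0<\dots<Y_M$ and $Z_0<\dots<Z_{M-1}$ be integers. Let $\rho\ge1$ be rational, let $\Delta$ and $d\ge1$ be integers, and put $R(z)=\lceil\rho z\rceil-\Delta$. Suppose that
$$R(Z_k)\le Y_k\quad(k<M),\qquad Y_{k+1}\le R(Z_{k+d})\quad(k+d<M).\tag{1}$$
Consider integer variables $y,z,q_0,\dots,q_{d-1}$ with the constraints $y\ge q_t\ge\rho z-\Delta$. For every $k<M$ with $k\equiv t\pmod d$, forbid $q_t$ to lie strictly between $R(Z_k)$ and $Y_{k+1}$. Then, for each $k<M$:

(a) every solution with $z>Z_k$ has $y\ge Y_{k+1}$;

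(b) there is a solution with $y=Y_k$, $z=Z_k$ and $R(Z_k)\le q_t\le Y_k$ for all $t$.

**Proof:** The function $R$ is strictly increasing on the integers. If $z>Z_k$ and $t\equiv k$, then $q_t>R(Z_k)$, and so $y\ge q_t\ge Y_{k+1}$. This proves (a).

For (b), put $q_t=R(Z_k)$ if this value is allowed. Otherwise $R(Z_j)<R(Z_k)<Y_{j+1}$ for some $j\equiv t$. Then $j<k$, and we put $q_t=Y_{j+1}\le Y_k$. This value is allowed, because by (1) the next forbidden interval of $q_t$ begins at $R(Z_{j+d})\ge Y_{j+1}$. $\square$

### 4.2 The Hard Systems

**Theorem 2:** Let $U$ be sufficiently large and $m\ge n\ge\log^\kappa U$. Suppose that a randomized algorithm decides, with error probability at most $1/3$, the feasibility of monotone C2VIP systems with at most $n$ variables, at most $m$ constraints and range at most $U$. Then it makes $\tilde\Omega(m\min\{n^{1/4}U^{1/2},U^{2/3}\})$ separation queries in the worst case.

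**Proof:** Let
$$J=\Big\lfloor\min\big\{\sqrt{n/(4\Lambda)},\ (W/8)^{1/3}\big\}\Big\rfloor\ge1,\qquad A=\Big\lfloor\sqrt{W/(2J^3)}\Big\rfloor\ge2 .$$

*The polygon.* As in Jarník's construction [13], we concatenate primitive vectors in order of slope. Let $\mu_0/\nu_0<\dots<\mu_{D-1}/\nu_{D-1}$ be the reduced fractions in $[0,1)$ with denominator at most $J$. Then $D=\Theta(J^2)$, $D\le J^2$, and $Q=\sum_j\nu_j\le J^3$.

Put $M=AD$ and $Y_0=Z_0=0$. For $k=aD+j$ with $0\le a<A$ and $0\le j<D$, let
$$Y_{k+1}-Y_k=(A+a)\nu_j+\mu_j,\qquad Z_{k+1}-Z_k=(A+a-1)\nu_j+\mu_j .$$
The slope of this edge is $1-1/(A+a+\mu_j/\nu_j)$, which is positive and strictly increasing in $k$. Also $Y_M\le2A^2Q\le W$, and
$$M=\Omega(\sqrt{UJ})=\tilde\Omega(\min\{n^{1/4}U^{1/2},U^{2/3}\}).$$

*The linear part.* We have $0\le Y_k-Z_k\le AQ$, and any $D$ consecutive edges increase $Y$ by at least $AQ$. Hence (1) holds with $\rho=1$, $\Delta=0$ and $d=2D$. Take the system of Lemma 7 with $0\le y\le Y_{M-1}$, and with $z$ and the $q_t$ in $[-W,W]$.

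The set of values allowed for $q_t$ is simple. Indeed, for $k=t+di$, both $Z_k$ and $Y_{k+1}$ are quadratic polynomials in $i$ that increase for $i\ge0$. To test a value $q$, find the least such $k$ with $Y_{k+1}>q$ by the quadratic formula. The value is forbidden exactly when $k<M$ and $Z_k<q$.

The linear part thus has at most $2D\Lambda\le n/2$ inequalities and at most $n/2+2\le n$ variables.

*The hidden part.* Let $m'=\lfloor m/2\rfloor$, and let $(b_{e,k})$ be a 0/1 matrix with $m'$ rows and columns $k=0,\dots,M-1$. Put $b_{e,M}=0$. For each row $e$ add the constraint $z\ge\varphi_e(y)$, where $\varphi_e$ linearly interpolates the points $(Y_k,Z_k+\varepsilon b_{e,k})$ and is extended linearly at both ends. For a small enough $\varepsilon>0$, which does not depend on the matrix, every $\varphi_e$ is convex and increasing.

If column $k$ is zero, Lemma 7(b) gives a feasible solution. If column $k$ is nonzero, then $y\ge Y_k$ implies $z>Z_k$, and hence $y\ge Y_{k+1}$. Since $Y_0\le y<Y_M$, the system is feasible if and only if some column is zero.

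A separation query to constraint $e$ can be answered from the piece of $\varphi_e$ at the abscissa of the query point. This piece depends on two entries of the matrix.

*Counting.* It remains to recall why detecting a zero column takes $\Omega(m'M)$ probes. Place a single 1 in each column, uniformly and independently. Obtain a second matrix by erasing the 1 of a uniformly random column. Fix the random bits of an algorithm that probes at most $T$ entries, and run it on the first matrix.

At most $2T/m'$ columns receive more than $m'/2$ probes. Each of the first $m'/2$ probes in a column finds its 1 with conditional probability at most $2/m'$. So the expected number of 1's found is at most $4T/m'$.

The runs on the two matrices differ only if the erased 1 is found, which has probability at most $4T/(m'M)$. The correct answers differ, so this probability must be at least $1/3$. Therefore $T\ge m'M/12$. $\square$

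## 5 From Convex to Linear Constraints

We now turn to $h(n,U)$. Lemma 1 again limits the deep steps, but now the shallow parts of all pairs of variables are paid for together.

**Theorem 3:** $h(n,U)=O(\min\{nU,\ n^{7/4}U^{1/2}\})$.

**Proof:** We first treat an infeasible monotone system. By Observation 1 we may assume that it has real solutions, and we keep at most $2n$ inequalities that imply $\bot\le X\le\top$. If $\lceil\bot\rceil\not\le\top$, these suffice.

Otherwise start from $X=\lceil\bot\rceil$. As long as $X\le\top$, choose a violated link $X_v\ge f(X_s)$ and increase $X_v$ to $\lceil f(X_s)\rceil$. Such a link exists because the system is infeasible. Define parents as in Lemma 5, and follow them from the last increase back to an initial value. We obtain $(v_0,\alpha_0),\dots,(v_r,\alpha_r)$ with
$$\alpha_0=\lceil\bot_{v_0}\rceil,\qquad\alpha_r>\top_{v_r},\qquad r\le nU+1 .$$
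The kept system becomes infeasible once it contains, for each $i$, some link from $v_{i-1}$ to $v_i$ that is violated by $(\alpha_{i-1},\alpha_i-1)$. This already gives the bound $O(nU)$.

The terms with indices $1,\dots,r-1$ form a chain. Keep the links of its $O(n/\delta)$ deep steps, and those of steps $1$ and $r$. In addition, for each ordered pair $(s,v)$ of live variables, keep an inclusion-minimal set $F$ of links from $s$ to $v$ with the following property: every shallow pair that violates some link from $s$ to $v$ violates a member of $F$. This covers the remaining steps.

By minimality, each member of $F$ is violated by a shallow pair that satisfies all other members. Each of these pairs is separated from the others by a line, so they are all vertices of their convex hull. Observation 3 therefore bounds $|F|$. In total we keep
$$O\big(n/\delta+n^2+n^2(\delta U^2)^{1/3}\big)$$
inequalities. For $\delta=n^{-3/4}U^{-1/2}$ this is $O(n^{7/4}U^{1/2}+n^2)$. The term $n^2$ dominates only if $U<\sqrt n$, and then $nU\le n^{7/4}U^{1/2}$.

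Now consider a general system. Keep the at most $2n$ strongest one-variable inequalities and merge them into the bounds; if a range becomes empty we are done. Write each other inequality as $av+bv'\ge c$, with signed variables and $a,b>0$.

Feder's 2SAT formula [11] has literals $[v\ge\alpha]$, where the negation of $[v\ge\alpha]$ is $[-v\ge1-\alpha]$. Its clauses are the bounds, the implications $[v\ge\alpha+1]\to[v\ge\alpha]$, and $[v\ge\alpha+1]\vee[v'\ge\beta+1]$ whenever $a\alpha+b\beta<c$. The formula is unsatisfiable. Hence, by [2], some literal $[v^*\ge\alpha^*]$ and its negation reach each other in the implication graph.

Form a monotone system on $2n$ variables $X_v\in[\ell_v,u_v]$ by replacing each inequality with
$$aX_v-bX_{-v'}\ge c,\qquad bX_{v'}-aX_{-v}\ge c .$$
For any integer solution $X$, the set of literals $[v\ge\alpha]$ with $X_v\ge\alpha$ is closed under the arcs of the implication graph. So the monotone system is infeasible under each of the following two sets of additional bounds:
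$$X_{v^*}\ge\alpha^*,\ \ X_{-v^*}\le-\alpha^*;\qquad\qquad X_{v^*}\le\alpha^*-1,\ \ X_{-v^*}\ge1-\alpha^* .$$

Apply the monotone case to both, and keep the original inequalities from which the two subsystems arise. A solution $x$ of the kept inequalities would give a solution $X_v=v(x)$ of one of the two subsystems. $\square$

For the lower bound we need a polygon on each of about $n^2$ pairs of variables. We use shifted copies of one parabola, and add variables that select the copy in use.

**Theorem 4:** If $U$ is sufficiently large and $\log^\kappa U\le n\le U^{2/7}$, then $h(n,U)=\tilde\Omega(n^{7/4}U^{1/2})$. This holds even for monotone systems.

**Proof:** Let
$$d=\big\lfloor\min\{n/(4\Lambda),\ (W/4)^{2/7}\}\big\rfloor\ge4,\qquad\sigma=\big\lfloor\sqrt{W/d^{7/2}}\big\rfloor\ge2,$$
$$L=\sigma d^2,\qquad N=\lfloor\sigma d^{3/2}/2\rfloor,\qquad M=Nd^2 .$$
Then $M=\Omega(d^{7/4}\sqrt U)=\tilde\Omega(n^{7/4}U^{1/2})$.

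Write each $k\le M$ as $k=ad^2+r$ with $0\le r<d^2$, and write $r=i(k)\,d+j(k)$ with $0\le i(k),j(k)<d$. Put
$$Y_k=La+a^2+\sigma r,\qquad Z_k=Y_k-a .$$
Both sequences increase by at least $\sigma$ at each step, and $Y_M\le2LN\le W$.

Let $\rho=L/(L-1)$ and $\Delta=(d-1)\sigma$. Then $\rho Z_k=Y_k+(a^2+\sigma r)/(L-1)$, and
$$a^2+\sigma r\le L(\sigma d/4+1)\le\tfrac38L\sigma d\le(L-1)\Delta .$$
Hence $Y_k-\Delta\le R(Z_k)\le Y_k$. Since $Y_{k+d}-\Delta\ge Y_{k+1}$, condition (1) holds.

Take the system of Lemma 7 with $0\le y\le Y_{M-1}$. Add variables $y_0,\dots,y_{d-1}$ and $z_0,\dots,z_{d-1}$, which like $z$ and the $q_t$ lie in $[-W,W]$, with the constraints
$$y_i\ge y-1,\qquad z\ge z_j-1,$$
$$y_{i(k)}\ne Y_k-1,\qquad z_{j(k)}\ne Z_k+1\qquad(k<M).$$

All $3d$ restrictions are simple. Indeed, the largest $k$ with $Y_k\le x$, or with $Z_k\le x$, is found from $x$ by a square root and a division, and $q_t$ is then tested as in Theorem 2. So far we have used at most $3d\Lambda+2\le n$ variables and at most $n$ inequalities.

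Finally, for each $k=ad^2+r<M$, with $i=i(k)$ and $j=j(k)$, add the monotone inequality
$$E_k:\qquad y_i\ge Y_k+1+(L+2a)(y_i-z_j-a).$$

*The system is infeasible.* The point $(y_i,z_j)=(Y_k,Z_k)$ violates $E_k$. Therefore
$$y\ge Y_k\ \Rightarrow\ y_i\ge Y_k\ \Rightarrow\ z_j\ge Z_k+1\ \Rightarrow\ z_j\ge Z_k+2\ \Rightarrow\ z>Z_k\ \Rightarrow\ y\ge Y_{k+1}.$$
By induction $y\ge Y_M$, which contradicts the upper bound on $y$.

*Every $E_{k'}$ is needed.* Let $k'=a'd^2+r'$, and take the solution of Lemma 7(b) for $k'$. Put $y_{i(k')}=Y_{k'}$ and $z_{j(k')}=Z_{k'}$. Set every other $y_i$ to $Y_{k'}-1$ and every other $z_j$ to $Z_{k'}+1$. These values are allowed because $\sigma\ge2$.

We check $E_k$ for $k\ne k'$. With $g=y_{i(k)}-z_{j(k)}$, its right-hand side equals
$$La'+a'^2+\sigma r+1-(a'-a)^2-(L+2a)(a'-g).$$

*Case 1:* $r=r'$. Then $a\ne a'$ and $g=a'$. The right-hand side is at most $Y_{k'}=y_{i(k)}$.

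*Case 2:* $r\ne r'$. Then $g\le a'-1$. Since $\sigma r\le L-2$, the right-hand side is at most $La'+a'^2-1\le Y_{k'}-1\le y_{i(k)}$.

Thus every infeasible subsystem contains all $M$ inequalities $E_k$. $\square$

The $O(m)$ space of [3] is used for storing the constraints. Reading them again a few times cannot replace this.

**Corollary 5:** Under the assumptions of Theorem 4, there is an $m=\tilde\Omega(n^{7/4}U^{1/2})$ with the following property. Any randomized algorithm that reads a monotone 2VIP system of at most $m$ inequalities in $p$ sequential passes, and decides its feasibility with error probability at most $1/3$, uses $\Omega(m/p)$ bits of space.

**Proof:** Given $S,T\subseteq\{0,\dots,M-1\}$, list the inequalities of Theorem 4 other than the $E_k$, then the $E_k$ with $k\notin S$, and then the $E_k$ with $k\notin T$. There are at most $m=2M+n=O(M)$ of them, and they are feasible exactly when $S\cap T\ne\emptyset$. Set disjointness requires $\Omega(M)$ bits of randomized communication [15], and the two parties can simulate the algorithm by exchanging its memory at most $2p$ times. $\square$

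We close by showing that Doignon's bound remains exponential for two variables per inequality. As in Lagarias' reduction [16], we test fractional parts of multiples of a single variable.

**Theorem 6:** $\sup_Uh(n,U)=2^{\Omega(n)}$, even for monotone systems.

**Proof:** Let $T=2^b$ and $D=2b+2$. For $0\le q<T$ with bits $\beta_0,\dots,\beta_{b-1}$, consider the vector
$$(\xi_0,\dots,\xi_{D-1})=(\beta_0,\dots,\beta_{b-1},\ \pi_0,\dots,\pi_{b-1},\ T^2-q^2,\ q),\qquad\pi_i=\beta_iq .$$
These are exactly the integer vectors with entries between $0$ and $T^2$ that satisfy
$$\beta_i\le1,\qquad q-T(1-\beta_i)\le\pi_i\le\min\{q,T\beta_i\},$$
$$q=\sum_i2^i\beta_i,\qquad\xi_{D-2}=T^2-\sum_i2^i\pi_i .$$
This is a list of $O(b)$ inequalities $c\cdot\xi\ge c^*$ with integer coefficients.

Let $B$ be a large integer, and let $\xi$ be the vector of base-$B$ digits of a variable $y$ with $0\le y<B^D$. We enforce each condition on $\xi$ by two monotone inequalities on $y$ and a new integer variable $t$ of sufficiently large range.

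The condition $\xi_j\le T^2$ is expressed by
$$0\le y-B^{j+1}t\le(T^2+1)B^j-1 .$$

For $c\cdot\xi\ge c^*$, put $\gamma=1+\sum_jc_jB^{-j-1}$. Then $\gamma y$ is an integer plus $(c\cdot\xi)/B$ plus an error of absolute value at most $2\|c\|_1T^2/B^2$. For large $B$ we have $\gamma>0$, the error is smaller than $1/(2B)$, and $|c\cdot\xi|,|c^*|<B/4$. The condition is therefore expressed by
$$(c^*-\tfrac12)/B\le\gamma y-t\le\tfrac12 .$$

Now $y$ can take exactly $T$ values. For large $B$ they are
$$Y_q=B^{D-1}q+B^{D-2}(T^2-q^2)+\eta_q,\qquad0\le\eta_q<B^{D-2}/2 .$$
This sequence is increasing and has negative second differences. So the points $(Y_q,q)$ are the vertices of an increasing convex polygonal line. For each $q$, choose a monotone inequality $E_q$ on $(y,z)$ that bounds $z$ from below and cuts off only the point $(Y_q,q)$ among them.

Add these inequalities and $y\ge B^{D-1}z$, where $0\le z\le T-1$. Then $z\ge q$ implies $y\ge Y_q$, which implies $z\ge q+1$. Hence the system is infeasible. Without $E_q$ it has a solution with $(y,z)=(Y_q,q)$. The system thus has $O(b)$ variables, and every infeasible subsystem has at least $2^b$ inequalities. $\square$
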